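# Convex Surrogates without Minimizability Gaps: Approximate $\mathcal H$-Consistency for All Distributions and All Semialgebraic Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a convex surrogate and a restricted hypothesis set $\mathcal H$, distribution-independent $\mathcal H$-consistency bounds contain a minimizability gap, which remains after the surrogate has been minimized. Can a convex surrogate do without this term?

We show that it can, up to any prescribed accuracy. For every semialgebraic hypothesis set and every $\epsilon>0$, we construct one convex Lipschitz loss with finitely many parameters and one link into $\mathcal H$. Under every distribution, the link maps every minimizer to a hypothesis within $\epsilon$ of the best-in-class error. The result covers linear models and ReLU networks of any fixed architecture, for binary, multi-class and adversarial classification. It assumes nothing about realizability, margins, noise or the input distribution.

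For linear classifiers in $\mathbb R^d$, $(2/\epsilon)^{\mathrm{poly}(d)}$ parameters suffice and $\Omega_d(\epsilon^{-(d-3)/2})$ are necessary. Learnability alone is not enough: some class of VC dimension two has no such surrogate of any finite size.

## 1 Introduction

A classifier is judged by its zero-one loss and is usually trained with a convex one. When the learner is confined to a hypothesis set $\mathcal H$, the natural goal is the best-in-class error. Is there a convex loss whose minimization reaches that goal, whatever the distribution of the data?

Over all measurable functions, the answer is positive and classical (Zhang, 2004; Bartlett et al., 2006). For restricted sets, the evidence has been negative. Long and Servedio (2010) and Ben-David et al. (2012) showed that the linear minimizer of a convex margin loss can be no better than a random guess, even when a nearly perfect linear classifier exists. Positive results rely on assumptions such as realizability (Long and Servedio, 2013; Zhang and Agarwal, 2020) or a structured input distribution (Kalai et al., 2008). Zhang and Agarwal also showed that it can help to optimize over a class other than $\mathcal H$.

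The theory of $\mathcal H$-consistency bounds, begun by Awasthi et al. (2022) and developed in the thesis of Zhong (2025), gives inequalities valid for all distributions. They take the form
$$\text{target estimation error}\le\Gamma\big(\text{surrogate estimation error}+\mathcal M_\ell(\mathcal H)\big)-\mathcal M_{\ell_{0-1}}(\mathcal H),$$
where the terms $\mathcal M$ are minimizability gaps. Later work improves the function $\Gamma$ (Mohri and Zhong, 2026). The gaps, however, depend on the distribution and are outside the learner's control. For the adversarial loss, Zhong (2025) proves that supremum-based convex losses admit no non-trivial bound at all.

We show that convexity is not the obstacle. A convex loss with finitely many parameters, followed by a fixed link, comes within $\epsilon$ of the best-in-class error under every distribution. The reason is a multivariate analogue of a property of quantiles: one convex loss has minimizers that determine, to within $\epsilon$, the probability of every semialgebraic set of bounded complexity.

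Section 2 gives the definitions and Section 3 the general theorems. Section 4 specializes them, and Section 5 shows which limitations are unavoidable. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X=\mathbb R^d$, $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Binary labels are written $\pm1$. A target loss $\mathsf L(h,z)$ takes values in $\{0,1\}$. For a distribution $P$, the risk of $h$ is $\mathcal R_{\mathsf L,P}(h)=\mathbb E_P[\mathsf L(h,z)]$, and its estimation error is
$$\mathcal E_P(h)=\mathcal R_{\mathsf L,P}(h)-\inf_{h'\in\mathcal H}\mathcal R_{\mathsf L,P}(h').$$
We say that $P$ *has a density* if its input marginal is absolutely continuous.

**Definition 1 (Convex surrogate).** A *convex surrogate of size $D$* is a bounded function $\ell\colon W\times\mathcal Z\to\mathbb R$, with $W=[-1,1]^D$, that is measurable in $z$, convex in $w$, and Lipschitz in $w$ uniformly in $z$. Its risk is $\mathcal R_{\ell,P}(w)=\mathbb E_P[\ell(w,z)]$, with minimum $\mathcal R^*_{\ell,P}$. A *link* is a map $\psi\colon W\to\mathcal H$. The pair $(\ell,\psi)$ is *$\mathcal H$-consistent up to $\epsilon$* if $\mathcal E_P(\psi(w))\le\epsilon$ for every $P$ and every minimizer $w$ of $\mathcal R_{\ell,P}$.

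Neither $\ell$ nor $\psi$ may depend on $P$. The link sees only $w$.

**Definition 2 (Semialgebraic complexity).** Let $q,r\ge1$. A set $E\subset\mathcal Z$ has *complexity $(q,r)$* if, for each label $y$, membership of $(x,y)$ in $E$ is determined by the signs, in $\{-,0,+\}$, of $q$ polynomials in $x$ of degree at most $r$. The pair $(\mathcal H,\mathsf L)$ has complexity $(q,r)$ if every error set $\{z:\mathsf L(h,z)=1\}$ does. We write $n=\binom{d+r}{r}$.

**Example.** For thresholds on $[0,1]$, add a squared loss for the label frequency to the pinball losses for $O(1/\epsilon)$ quantiles of each class. A minimizer determines the risk of every threshold to within $\epsilon$. This does not extend directly to $d\ge2$. The mass may lie on, or arbitrarily near, an unknown hyperplane, and ordinary convex regression can be steered by a vanishing fraction of leverage points.

## 3 General theorems

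Below, $C$ is an absolute constant and $\epsilon\in(0,1)$.

**Theorem 3 (Minimizers determine all semialgebraic probabilities).** There is a convex surrogate $\ell$ of size at most $(2cq/\epsilon)^{n^C}$ such that, whenever $\mathcal R_{\ell,P}$ and $\mathcal R_{\ell,Q}$ have a common minimizer,
$$|P(E)-Q(E)|\le\epsilon\quad\text{for every set $E$ of complexity $(q,r)$.}\tag{1}$$
Moreover, if $P$ has a density, each minimizer of $\mathcal R_{\ell,P}$ has a neighborhood such that (1) holds for every $Q$ with a minimizer in that neighborhood.

**Theorem 4 ($\mathcal H$-consistency without minimizability gaps).** There is a convex surrogate $\ell$ of size at most $(2cq/\epsilon)^{n^C}$, depending only on $d,c,q,r,\epsilon$, such that the following hold for every $(\mathcal H,\mathsf L)$ of complexity $(q,r)$.

1. There is a link $\psi$ such that $(\ell,\psi)$ is $\mathcal H$-consistent up to $\epsilon$.
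2. With the same link, for every $P$ with a density there is $\kappa<\infty$ such that
$$\forall w\in W,\qquad \mathcal E_P(\psi(w))\le\epsilon+\kappa\big(\mathcal R_{\ell,P}(w)-\mathcal R^*_{\ell,P}\big).\tag{2}$$
3. For every finite $\mathcal X_0\subset\mathbb R^d$, there are a link and a single $\kappa<\infty$ such that (2) holds for all distributions on $\mathcal X_0\times\mathcal Y$.

The gap is thus replaced by a constant $\epsilon$ chosen by the learner. The size in part 3 depends neither on the cardinality of $\mathcal X_0$ nor on the precision of its points. The proofs are given in Appendices A–D.

**Proof sketch.** Lift the inputs to $\mathbb R^n$, so that polynomials become linear forms. Suppose that a linear change of coordinates makes the normalized data nearly isotropic, as in Forster (2002). Then a fixed partition of the sphere has the property that every hyperplane misses cells carrying a fraction $1/(4n)$ of the mass. Recursing in each cell gives a partition tree in which every hyperplane crosses little mass. Such trees are classical (Yao and Yao, 1985; Matoušek, 1992), and Hopkins et al. (2020) use isotropy in a related way.

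To find the coordinates, we use the potential function and the two-case improvement scheme of Diakonikolas et al. (2023). Their algorithm inspects individual points, and its number of steps grows with the number of points. We carry out the large step by the jointly convex regression and scale estimator of Huber (1981). Then $\mathrm{poly}(n)$ steps suffice for every distribution. If the estimated scale is zero, part of the mass lies exactly on a subspace. We separate it from the nearby mass and use induction on the dimension.

This procedure is adaptive, with infinitely many possible continuations at each regression. A gluing lemma turns it into a single jointly convex loss with finitely many parameters.

## 4 Guarantees for the zero-one loss and the adversarial loss

### 4.1 Linear hypotheses

For the set $\mathcal H_{\rm lin}$ of affine scoring functions and the zero-one loss, the complexity is $(c-1,1)$. Theorem 4 gives size $(2c/\epsilon)^{\mathrm{poly}(d)}$, with or without norm constraints on the weights.

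### 4.2 ReLU neural networks

A one-hidden-layer network with $k$ hidden units has at most $(k+1)^d$ activation patterns, and its scores are affine on each. We may take $r=1$ and $q=k+c(k+1)^d$. The size is $(2ck/\epsilon)^{\mathrm{poly}(d)}$, which is polynomial in the width for fixed $d$. For a network of any depth with $k$ units, we may take $r=1$ and $q=2^k(k+c)$.

### 4.3 Adversarial loss

Let $\ell_\gamma$ be the worst zero-one loss over an $\ell_p$ ball of radius $\gamma$. For a binary linear classifier, its error set for each label is a halfspace, so the complexity is $(1,1)$.

Now consider any family of scores that is jointly semialgebraic in the parameters and the input, and let $p$ be rational or infinite. The Tarski–Seidenberg theorem states that projections of semialgebraic sets are semialgebraic. It gives a finite complexity that is uniform in the parameters and in $\gamma$. One convex loss therefore serves all radii, and only the link changes.

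### 4.4 Learning bounds

Apply part 1 of Theorem 4 to the empirical distribution, and then the standard two-sided Rademacher bound (Mohri et al., 2018).

**Corollary 5 (Learning bound).** Let $\mathfrak R_m$ be the Rademacher complexity of $\{\mathsf L(h,\cdot):h\in\mathcal H\}$. For every $P$, with probability at least $1-\delta$ over a sample of size $m$, every empirical minimizer $\hat w$ of $\ell$ satisfies
$$\mathcal E_P(\psi(\hat w))\le\epsilon+4\mathfrak R_m+2\sqrt{\frac{\log(2/\delta)}{2m}}.$$

## 5 Negative results

Here the target is the binary zero-one loss, and links may return arbitrary classifiers. The proofs are given in Appendix E.

**Theorem 6 (Lower bounds on the size).**

1. Let $d\ge4$ and $\epsilon\le1/(64d)$. A convex surrogate of size $D$ that is $\mathcal H_{\rm lin}$-consistent up to $\epsilon$ satisfies
$$D+2\ge\tfrac1{23}(16d)^{-3/2}\left\lfloor\tfrac1{64d\epsilon}\right\rfloor^{(d-3)/2}.$$
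2. There is a class $\mathcal H$ of VC dimension two on a countable domain such that, for every $\epsilon<1/4$, no convex surrogate is $\mathcal H$-consistent up to $\epsilon$.

Thus $\epsilon$ cannot be zero in Theorem 4, the exponent must grow with $d$, and semialgebraicity cannot be weakened to finite VC dimension. Nor can $\kappa$ be uniform over all distributions on an infinite domain.

**Proposition 7 (No uniform modulus).** For any convex surrogate and link on an infinite subset of $\mathbb R^d$, and any $t>0$, there are a linearly separable $P$ and a $w$ with $\mathcal R_{\ell,P}(w)-\mathcal R^*_{\ell,P}\le t$ such that $\psi(w)$ has error at least $1/2$.

## 6 Discussion

**Comparison with previous work.** Surrogates with a general link are standard in the study of convex calibration dimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). The usual upper bound there is the rank of the loss matrix, which is infinite for linear classifiers. Chornomaz et al. (2025) study reductions from classification to convex optimization in the realizable case, and ask whether the VC dimension bounds the dimension needed. For the surrogates of Definition 1, Theorem 6 answers the agnostic counterpart negatively. Theorem 4 gives finite-dimensional surrogates for all semialgebraic classes.

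**Limitations.** These are existence results. The constant $\kappa$ is not explicit, the loss is badly conditioned, and the link is defined by a selection argument. We claim no efficient algorithm. For linear classifiers, the exponent of $1/\epsilon$ is located only between $(d-3)/2$ and $\mathrm{poly}(d)$. Hidden layers with sigmoid or softmax activations are not covered.

## 7 Conclusion

The known failures of convex surrogates on restricted hypothesis sets come from the form of the loss and of the link. For every semialgebraic set, a finite-dimensional convex loss reaches the best-in-class error up to any $\epsilon$, under every distribution. Whether the same holds for all classes definable in an o-minimal structure is a natural next question.

## Appendix A. Gluing convex losses

In Appendices A–C, a *loss* is a convex surrogate on any box. We write $\ell\oplus\ell'$ for the sum of two losses on disjoint blocks of parameters. Sizes add, and they can be padded with unused coordinates.

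A loss *ties* $P$ to a sequence $(Q_i)$ if there are minimizers $w$ for $P$ and $w_i$ for $Q_i$ with $w_i\to w$. The tie is *exact* if $Q_i=Q$ and $w_i=w$ for all $i$. Both kinds of tie pass from a sum to its summands.

The next lemma uses the standard fact that a Lipschitz convex function of a smooth map becomes convex once a quadratic is added (see Drusvyatskiy and Paquette, 2019).

**Lemma 8 (Gluing).** Let $\ell_0$ be a loss on a box $\mathcal U\subset\mathbb R^p$. Let $(O_j)$ be countably many open boxes in $\mathbb R^p$, colored with $N$ colors so that boxes of one color are disjoint. Let $\ell_j$ be losses of size $D$, and let $\eta>0$.

There are continuous functions $\lambda_j$, positive on $O_j$, and a loss of size $p+ND$ such that, for every $P$, each minimizer $(u,w^1,\dots,w^N)$ of its risk satisfies:

- (a) $\mathcal R_{\ell_0,P}(u')\ge\mathcal R_{\ell_0,P}(u)-\eta|u'-u|$ for all $u'\in\mathcal U$;
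- (b) if $u\in O_j$ and $O_j$ has color $l$, then $w^l/\lambda_j(u)$ minimizes $\mathcal R_{\ell_j,P}$.

In particular, ties and exact ties pass to $\ell_j$ whenever $u\in O_j$.

*Proof.* Scale and shift each $\ell_j$ so that it is 1-Lipschitz on $W=[-1,1]^D$ with values in $[2\sqrt D,2\sqrt D+1]$. For $\lambda\in[0,1]$, put
$$G_j(w,\lambda,z)=\min_{w'\in W}\big\{\lambda\ell_j(w',z)+2|w-\lambda w'|\big\}.$$
This is jointly convex in $(w,\lambda)$: after the substitution $w''=\lambda w'$, it is a partial minimum of a perspective function plus a norm. It is 2-Lipschitz in $w$ and $M$-Lipschitz in $\lambda$, with $M=4\sqrt D+1$. Since $\ell_j(w',z)\ge2|w'|$, we also have $G_j(w,\lambda,z)\ge2|w|=G_j(w,0,z)$.

Choose a smooth $\lambda_j\colon\mathbb R^p\to[0,1]$, positive exactly on $O_j$, whose gradient and Hessian have norm at most $\sigma$. At the point $(1-t)u_0+tu_1$, it differs from its linear interpolation by at most $\frac\sigma2t(1-t)|u_0-u_1|^2$. Hence $G_j(w,\lambda_j(u),z)+\frac{M\sigma}2|u|^2$ is convex in $(u,w)$.

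Let $F_l(u,w,z)$ be the supremum of $G_j(w,\lambda_j(u),z)$ over the boxes of color $l$. It equals $G_j(w,\lambda_j(u),z)$ when $u$ lies in such a box $O_j$. Define
$$\ell=\ell_0(u,z)+\sum_{l=1}^N\Big(F_l(u,w^l,z)+\frac{M\sigma}2|u|^2\Big).$$
A supremum of convex functions is convex, so $\ell$ is convex. It is also bounded, measurable and uniformly Lipschitz. For small $\sigma$, the sum is $\eta$-Lipschitz in $u$, which gives (a).

For (b), fix $\lambda=\lambda_j(u)>0$. Then $G_j(w,\lambda,z)=\lambda\hat\ell_j(w/\lambda,z)$, where
$$\hat\ell_j(v,z)=\min_{w'\in W}\{\ell_j(w',z)+2|v-w'|\}.$$
On $W$ we have $\hat\ell_j=\ell_j$. If $\bar v$ is the projection of $v$ onto $W$, then $|\bar v-w'|\le|v-w'|$ for $w'\in W$, so $\hat\ell_j(v,z)\ge\ell_j(\bar v,z)+|v-\bar v|$. Since $\lambda W\subset W$, the minimizers in $w^l$ are exactly $\lambda$ times the minimizers of $\mathcal R_{\ell_j,P}$. ∎

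## Appendix B. Finding isotropic coordinates

Fix $n\ge1$, a measurable set $S$, a measurable map $\xi\colon S\to\mathbb R^n\setminus\{0\}$, and a probability measure $\mu$ on $S$ with expectation $\mathbb E$. Put
$$g=\frac1{2n^2},\qquad\alpha=c_0g^2,\qquad\delta=\alpha^9,$$
where $c_0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $c_0$. The norm $\|\cdot\|$ is the Frobenius norm.

A *frame* is an invertible $n\times n$ matrix $A$. Set
$$v_A=\frac{A\xi}{|A\xi|},\qquad M(A)=\mathbb E[v_Av_A^\top],\qquad\Phi(A)=\|M(A)\|^2\in(0,1].$$
For orthogonal $B$ we have $\Phi(BA)=\Phi(A)$. We will use the inequality $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x'|$ and, for unit vectors, $\|vv^\top-v'v'^\top\|\le2|v-v'|$.

For $1\le k<n$, write $v_A=(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$. We say that $(A,k)$ *splits* $\mu$ if, for some $\lambda\ge0$,
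$$\mathbb E[|a||b|]\le\alpha^2,\qquad\mathbb E[aa^\top]\succeq(\lambda+g/2)I,\qquad\mathbb E[bb^\top]\preceq\lambda I.$$

### B.1 Small steps

**Lemma 9.** There is a set $\mathcal B$ of $2^{\mathrm{poly}(n)}$ invertible matrices such that, for all $\mu$ and $A$, one of the following holds:

- (i) $M(A)\succeq I/(2n)$;
- (ii) $\Phi(BA)\le\Phi(A)-\delta$ for some $B\in\mathcal B$;
- (iii) $(BA,k)$ splits $\mu$ for some orthogonal $B\in\mathcal B$ and some $k$.

*Proof.* Let $\mathcal B$ be the union of a $c_0\delta$-net of the orthogonal group and a $c_0\delta$-net of the matrices with singular values in $[1,3]$.

Suppose (i) fails. Since $M(A)$ has trace one, two consecutive eigenvalues differ by at least $g$. Choose an orthogonal $R$ and a $k$ such that $M(RA)$ is block diagonal, with the larger eigenvalues in the block $M_a$ and the smaller ones in the block $M_b$. Write $v_{RA}=(a,b)$. If $\mathbb E[|a||b|]\le\alpha^2/2$, then (iii) holds for the orthogonal net point nearest to $R$.

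Otherwise, let $B_t=\mathrm{diag}(I,e^tI)R$. The vector $v_{B_tA}$ follows the vector field $(a,b)\mapsto(-|b|^2a,|a|^2b)$. Thus $\Phi(B_tA)$ has second derivative $O(1)$, and its derivative at zero is
$$4\,\mathbb E\big[|a|^2b^\top M_bb-|b|^2a^\top M_aa\big]\le-4g\,\mathbb E[|a|^2|b|^2]\le-g\alpha^4.$$
Some $t\in[0,1]$ therefore lowers $\Phi$ by $\Omega(g^2\alpha^8)$, which is at least $2\delta$. Passing to the nearest net point costs $O(c_0\delta)$, so (ii) holds. ∎

### B.2 Huber stages

Given $(A,k)$, let $S_0=\{z\in S:|b|\le|a|\}$. On $S_0$ put
$$\bar a=\frac a{|a|},\qquad\rho_U=\frac{b-Ua}{|a|},\qquad U\in[-1,1]^{(n-k)\times k}.$$
For $S'\subset S_0$ and $\tau>0$, the *stage* $(S',\tau)$ is the following loss in $(U,s)$, with $s\in[0,1]$:
$$1_{S'}\,\phi(\rho_U,s)+\frac{\tau s}2\,1_S,\qquad\phi(\rho,s)=\max_{|\omega|\le1}\Big\{\langle\omega,\rho\rangle-\frac s2|\omega|^2\Big\}.$$
It is jointly convex and Lipschitz, and it does not depend on $\mu$. Let $F$ be its expectation. A point $(U,s)$ is *$\eta$-stationary* if $F(U',s')\ge F(U,s)-\eta|(U',s')-(U,s)|$ throughout the parameter box.

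At $s=0$, the right derivative of $\phi$ in $s$ is $-\frac12 1_{\rho\ne0}$. Hence an $\eta$-stationary point with $s=0$ satisfies
$$\mu(S'\cap\{\rho_U\ne0\})\le\tau+2\eta.\tag{3}$$
For $s>0$, the maximizer is $\omega=\rho_U/\max(s,|\rho_U|)$, and $F$ is differentiable with
$$\partial_sF=\tfrac12\big(\tau-\mathbb E[1_{S'}|\omega|^2]\big),\qquad\nabla_UF=-\mathbb E[1_{S'}\,\omega\bar a^\top].\tag{4}$$
A *rounding* of $(U,s)$, for $s>0$, is any $(\hat U,\hat s)$ with $\|\hat U-U\|+|\hat s-s|\le\alpha^2s$. Let $G_{U,s}$ be the linear map $(a,b)\mapsto(a,(b-Ua)/s)$.

For the rest of this appendix, assume that $(A,k)$ splits $\mu$. Let $v^0=(\bar a,0)$ on $S_0$ and $v^0=(0,b/|b|)$ elsewhere. Then $|v_A-v^0|\le2|a||b|$, so $M^0=\mathbb E[v^0v^{0\top}]$ satisfies $\|M^0-M(A)\|\le4\alpha^2$. The matrix $M^0$ is block diagonal. With $\lambda'=\lambda+4\alpha^2$, its blocks satisfy
$$M^0_a=\mathbb E[1_{S_0}\bar a\bar a^\top]\succeq(\lambda'+g/3)I,\qquad M^0_b\preceq\lambda'I.\tag{5}$$
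In particular, $\mu(S_0)\ge g/3$.

**Lemma 10 (Large step).** Let $(U,s)$ be $\eta$-stationary for the stage $(S_0,\alpha)$, with $s>0$ and $\eta\le\alpha^2/n$. Then every rounding satisfies $\Phi(G_{\hat U,\hat s}A)\le\Phi(A)-\delta$.

*Proof.* We have $F(0,0)=\mathbb E[1_{S_0}|b|/|a|]\le2\alpha^2$, so $F(U,s)\le3\alpha^2$. Since $\phi\ge0$, this gives $s\le6\alpha$. Since $\phi(\rho,s)\ge|\rho|-s/2$, it also gives
$$\mathbb E[1_{S_0}|U\bar a|]\le5\alpha^2+3\alpha\le4\alpha.$$
By (5) and $|U\bar a|\le\|U\|$, the left side is at least $g\|U\|/3$. Thus $\|U\|$ and $s$ are at most $1/4$, and $(U,s)$ is an interior point. By (4),
$$\big|\mathbb E[1_{S_0}|\omega|^2]-\alpha\big|\le2\eta,\qquad\big\|\mathbb E[1_{S_0}\omega\bar a^\top]\big\|\le\eta.\tag{6}$$

Let $v'=v_{G_{U,s}A}$. Outside $S_0$, it is a positive multiple of $(sa,b-Ua)$, so $|v'-v^0|\le|a|/|b|\le2|a||b|$. Therefore
$$M(G_{U,s}A)=M^0+Y+O(\alpha^2),\qquad Y=\mathbb E\big[1_{S_0}(v'v'^\top-v^0v^{0\top})\big].$$
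On $S_0$, we have $v'=(\bar a,\tilde\rho)/\sqrt{1+|\tilde\rho|^2}$ with $\tilde\rho=\rho_U/s$. Considering $|\tilde\rho|\le1$ and $|\tilde\rho|>1$ separately gives
$$\frac{|\omega|^2}2\le\frac{|\tilde\rho|^2}{1+|\tilde\rho|^2}\le|\omega|^2,\qquad\left|\frac{\tilde\rho}{1+|\tilde\rho|^2}-\omega\right|\le|\omega|^2.$$
Let $t=\mathbb E[1_{S_0}|\tilde\rho|^2/(1+|\tilde\rho|^2)]$, which lies in $[\alpha/3,2\alpha]$ by (6). The upper diagonal block of $Y$ is negative semidefinite with trace $-t$. The lower one is positive semidefinite with trace $t$. By (6), the off-diagonal blocks have norm at most $3\alpha$.

Hence $\|Y\|=O(\alpha)$, and (5) gives $\langle M^0,Y\rangle\le-gt/3$. It follows that
$$\Phi(G_{U,s}A)\le\Phi(A)-\tfrac29g\alpha+O(\alpha^2).$$
Finally, $G_{\hat U,\hat s}G_{U,s}^{-1}$ is within $O(\alpha^2)$ of the identity in operator norm, so rounding changes $\Phi$ by $O(\alpha^2)$. The total decrease is at least $g\alpha/9\ge\delta$. ∎

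**Lemma 11 (Peeling).** Let $\Pi=\{z\in S_0:b=U_0a\}$ for some $U_0$ in the parameter box, and assume $\mu(S_0\setminus\Pi)\le2\alpha$. Let $\nu$ be another probability measure on $S$. Let $\Pi\subset S'\subset S_0$, and suppose that $S'\setminus\Pi$ has mass at most $\beta\in(0,2\alpha]$ under both measures. Let $(U,s)$ be $\eta$-stationary for the stage $(S',\beta/2)$ under both measures, with $\eta\le\beta/100$.

- If $s=0$, then $S'\setminus\Pi$ has mass at most $7\beta/8$ under both measures.
- If $s>0$, then for every rounding the set $S''=S'\cap\{|\rho_{\hat U}|\ge\hat s/4\}$ is disjoint from $\Pi$ and has mass at least $\beta/8$ under both measures.

*Proof.* Put $V=U_0-U$. On $\Pi$ we have $\rho_U=V\bar a$, and (5) gives
$$\mathbb E_\mu[1_\Pi|V\bar a|^2]\ge(g/3-2\alpha)\|V\|^2\ge\tfrac g4\|V\|^2.\tag{7}$$

Suppose $s=0$. By (3), the left side of (7) is at most $\beta\|V\|^2$, so $V=0$. Now (3), applied to each measure, proves the claim.

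Suppose $s>0$. The direction $V$ is feasible, so (4) gives $\mathbb E_\mu[1_{S'}\langle\omega,V\bar a\rangle]\le\eta\|V\|$. Separate $\Pi$ from $S'\setminus\Pi$ and use (7):
$$\frac g4\cdot\frac{\|V\|^2}{\max(s,\|V\|)}\le(\beta+\eta)\|V\|.$$
Since $5\beta/g<1$, we get $\|V\|\le5\beta s/g$. Thus on $\Pi$ we have $|\rho_U|\le s/10$ and $|\omega|^2\le25\beta^2/g^2\le\beta/16$.

Decreasing $s$ is also feasible, so $\mathbb E[1_{S'}|\omega|^2]\ge\beta/2-2\eta$ under each measure. The set $\Pi$ contributes at most $\beta/16$. The points of $S'\setminus\Pi$ with $|\rho_U|<s/2$ contribute at most $\beta/4$. Hence $S'\cap\{|\rho_U|\ge s/2\}$ has mass at least $\beta/8$. Since $|\rho_{\hat U}-\rho_U|\le\alpha^2s$, the set $S''$ contains this set and misses $\Pi$. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal C_q$ be the family of subsets of $\mathbb R^n$ determined by the signs of $q$ linear forms, with $\mathcal C_0=\{\emptyset,\mathbb R^n\}$. Given $P$, $(Q_i)$, $S$ and $\xi$, put
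$$\Delta_q(S)=\limsup_i\sup_{E\in\mathcal C_q}\big|P(S\cap\{\xi\in E\})-Q_i(S\cap\{\xi\in E\})\big|.$$
Let $\theta_n=1-1/(24n^2)=1-g/12$.

**Proposition 12.** There is a nondecreasing sequence $\Lambda_n\le2^{\mathrm{poly}(n)}$ with the following property. For every measurable $S$, measurable $\xi\colon S\to\mathbb R^n\setminus\{0\}$, $\zeta>0$ and integer $T\ge0$, there is a loss of size at most $\Lambda_n^T$ such that
$$\Delta_q(S)\le q\big(2^n\theta_n^TP(S)+\zeta\big)\qquad\text{for all }q\ge0\tag{8}$$
whenever the loss ties $P$ to $(Q_i)$ and one of the following holds:

- the tie is exact;
- $P(S\cap\{\xi\in V\})=0$ for every proper linear subspace $V$.

We call this the *depth-$T$ loss* for $(S,\xi)$.

*Proof.* We use induction on $n$ and then on $T$, for all $S,\xi,\zeta$ at once. Write $\theta=\theta_n$ and $m=P(S)$.

The loss always contains the summand $(w-1_S)^2$. A tie then gives $Q_i(S)\to m$, so $\Delta_0(S)=0$ and $\Delta_q(S)\le m$. This settles the case $T=0$ and the case $m\le\zeta$. From now on $T\ge1$ and $m>\zeta$.

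**Step 1: Ingredients.** Partition the unit sphere into $K\le(1+8\sqrt n)^n$ Borel cells of diameter at most $1/(2\sqrt n)$. Let $\beta_j=2\alpha(7/8)^j$ and $\eta=\min(\alpha^2/n,\beta_T/100)$. All recursive calls use $\zeta'=\zeta/(K+T+2)$.

Cover the half-space $\{(U,s):s>0\}$ as follows. For a small $\sigma>0$, an integer $l$ and an integer matrix $J$, set $\hat s=e^{l\sigma}$ and $\hat U=\sigma\hat sJ$. Take the open box
$$|\log s-l\sigma|<\sigma,\qquad\max_{\text{entries}}|U-\hat U|<\sigma\hat s.$$
For small enough $\sigma$, the pair $(\hat U,\hat s)$ is a rounding of every point of its box. Color the boxes by the parities of $l$ and of the entries of $J$. This uses at most $N=2^{n^2}$ colors, and boxes of one color are disjoint.

To *glue* a stage with a family of losses indexed by $(\hat U,\hat s)$ means to apply Lemma 8 with this cover and tolerance $\eta\zeta$. Since $m>\zeta$, the resulting $(U,s)$ is $\eta$-stationary under $\mu=P(\cdot\mid S)$. In an exact tie, $Q(S)=m$, and the same point is also $\eta$-stationary under $\nu=Q(\cdot\mid S)$.

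**Step 2: Construction.** Fix $(A,k)$. For $S'\subset S_0$, define losses $\mathcal K(S',j)$ by downward induction on $j$.

- $\mathcal K(S',T)$ is the depth-$T$ loss for $S'$ and the map $a\colon S'\to\mathbb R^k\setminus\{0\}$.
- For $1\le j\le T$, $\mathcal K(S',j-1)$ is the sum of $\mathcal K(S',j)$ and the gluing of the stage $(S',\beta_{j-1}/2)$ with the losses
$$\big(\text{depth-}(T-j)\text{ loss for }(S'',\xi)\big)\oplus\mathcal K(S'\setminus S'',j),$$
where $S''$ is the set defined from $(\hat U,\hat s)$ in Lemma 11.

Next, for a frame $A$ and an integer $j\ge0$, let $\mathcal L(A,j)$ be the sum of the following losses. Items 2 and 3 are present only if $j\ge1$.

1. For each cell, the depth-$(T-1)$ loss for the part of $S$ on which $v_A$ lies in that cell.
2. For each $B\in\mathcal B$, the loss $\mathcal L(BA,j-1)$.
3. For each orthogonal $B\in\mathcal B$ and each $k$, with $S_0$ and $\mathcal K$ defined from $(BA,k)$:
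   - the gluing of the stage $(S_0,\alpha)$ with the losses $\mathcal L(G_{\hat U,\hat s}BA,j-1)$;
   - the loss $\mathcal K(S_0,0)$;
   - the depth-$(T-1)$ loss for $S\setminus S_0$.

The depth-$T$ loss is $(w-1_S)^2\oplus\mathcal L(I,\lceil1/\delta\rceil)$. Nothing in it depends on a distribution.

**Step 3: Size.** Write $\Lambda=\Lambda_n$ and $\Lambda'=\Lambda_{n-1}$, with $\Lambda_0=1$. A stage has at most $n^2$ parameters. So the losses $\mathcal K(\cdot,j)$ have sizes bounded by numbers $D_j$ with $D_T\le\Lambda'^T$ and $D_{j-1}\le3N(D_j+\Lambda^{T-j})$. If $\Lambda\ge6N\Lambda'$, then
$$D_0\le(3N\Lambda')^T+\sum_{j=1}^T(3N)^j\Lambda^{T-j}\le9N\Lambda'\Lambda^{T-1}.$$
Passing from $\mathcal L(\cdot,j-1)$ to $\mathcal L(\cdot,j)$ multiplies the size by at most $|\mathcal B|(1+nN)$ and adds at most $2^{\mathrm{poly}(n)}\Lambda'\Lambda^{T-1}$. There are $\lceil1/\delta\rceil=\mathrm{poly}(n)$ such levels. The total size is at most $2^{\mathrm{poly}(n)}\Lambda'\Lambda^{T-1}$, with a polynomial independent of $T$, $\zeta$ and $\Lambda$. We may therefore take $\Lambda_n=2^{\mathrm{poly}(n)}\Lambda_{n-1}$.

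**Step 4: Following the tie.** Suppose $\mathcal L(A,j)$ ties $P$ to $(Q_i)$, with $j\ge1$, and apply Lemma 9.

- In case (i), stop.
- In case (ii), pass to $\mathcal L(BA,j-1)$.
- In case (iii), consider the point $(U,s)$ of the corresponding glued stage. If $s=0$, stop. If $s>0$, pass to $\mathcal L(G_{\hat U,\hat s}BA,j-1)$ by Lemma 8.

By Lemmas 9 and 10, each passage lowers $\Phi$ by at least $\delta$. Since $\Phi\in(0,1]$, we stop before $j$ reaches zero. It remains to prove (8) in the two stopping cases.

**Step 5: An isotropic frame.** Suppose $M(A)\succeq I/(2n)$. A nonzero linear form in $\xi$ has the sign of $\langle f,v_A\rangle$ for a unit vector $f$. Say that it *crosses* a cell if that sign is not constant on the cell. On a crossed cell, $|\langle f,v_A\rangle|\le1/(2\sqrt n)$. Since $\mathbb E\langle f,v_A\rangle^2\ge1/(2n)$, the crossed cells have $\mu$-mass at most $1-1/(4n)\le\theta$.

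Let $S^1,\dots,S^K$ be the parts of $S$ given by the cells, and let $E\in\mathcal C_q$. On $S^l$, the set $E$ agrees with a member of $\mathcal C_{q_l}$, where $q_l\le q$ counts its forms that cross cell $l$. We have $\sum_lq_lP(S^l)\le q\theta m$. Only finitely many vectors $(q_l)$ occur, so the induction hypothesis gives
$$\Delta_q(S)\le\max_{(q_l)}\sum_lq_l\big(2^n\theta^{T-1}P(S^l)+\zeta'\big)\le q\big(2^n\theta^Tm+\zeta\big).$$

**Step 6: Zero scale.** Suppose the stage returns $(U_0,0)$, and let $\Pi=\{z\in S_0:b=U_0a\}$. By (3), $\mu(S_0\setminus\Pi)\le2\alpha$. Hence $\mu(\Pi)\ge g/3-2\alpha>0$. On $\Pi$, the map $\xi$ lies in a proper subspace, so the tie must be exact. Then (3) also gives $\nu(S_0\setminus\Pi)\le2\alpha$.

Follow the tie through $\mathcal K(S_0,0)$, applying Lemma 11 at steps $j=1,\dots,T$. This yields sets $S_0\supset S_1\supset\dots\supset S_T\supset\Pi$ with three properties.

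- $S_j\setminus\Pi$ has mass at most $\beta_j$ under $\mu$ and $\nu$.
- Each $S_{j-1}\setminus S_j$ is empty, or has $\mu$-mass at most $\beta_{j-1}$ and a depth-$(T-j)$ loss that ties $P$ to $Q$ exactly.
- $\mathcal K(S_T,T)$ ties $P$ to $Q$ exactly.

On $\Pi$, every linear form in $(a,b)$ equals a linear form in $a$. Replacing the forms in this way changes the probability of an event within $S_T$ by at most $\beta_Tm$, under each of $P$ and $Q$. Since $k<n$ and $\theta_k\le\theta$, the induction hypothesis gives, for $q\ge1$,
$$\Delta_q(S_T)\le q\big(2^{n-1}\theta^TP(S_0)+\zeta'\big)+2\beta_Tm.$$
Add the bounds for $S\setminus S_0$, for the sets $S_{j-1}\setminus S_j$, and for $S_T$:
$$\frac{\Delta_q(S)-q\zeta}{q2^nm}\le\theta^{T-1}\big(1-\mu(S_0)\big)+\sum_{j=1}^T\beta_{j-1}\theta^{T-j}+\tfrac12\theta^T\mu(S_0)+\beta_T.$$
Since $\theta\ge15/16$, the sum over $j$ is at most $30\alpha\theta^{T-1}$, and $\beta_T\le2\alpha\theta^{T-1}$. Since $\mu(S_0)\ge g/3$, the right side is at most $\theta^{T-1}(1-g/6+32\alpha)\le\theta^T$. This proves (8). ∎

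*Proof of Theorem 3.* Let $\xi(x,y)\in\mathbb R^n$ list the monomials in $x$ of degree at most $r$. It is nonzero because one monomial is constant. Choose $\zeta=\epsilon/(4cq)$ and the least $T$ with $2^n\theta_n^T\le\epsilon/(4q)$. Then $T=O(n^2(n+\log(q/\epsilon)))$.

Let $\ell$ be the sum over $y$ of the depth-$T$ losses for $\mathcal X\times\{y\}$. Its size is at most $c\Lambda_n^T\le(2cq/\epsilon)^{n^C}$. For an exact tie, summing (8) over $y$ gives (1) with $\epsilon/2$.

If $P$ has a density, it gives zero mass to the zero set of every nonzero polynomial. So Proposition 12 applies to every tie, and the limit superior of the discrepancy in (1) is at most $\epsilon/2$. If the stated neighborhood did not exist, there would be distributions $Q_i$ violating (1) whose minimizers converge to the given minimizer. That is a contradiction. ∎

## Appendix D. Proof of Theorem 4

Apply Theorem 3 with $\epsilon'=\epsilon/5$, enlarging $C$ if necessary. Write $\|P-Q\|=\sup_h|\mathcal R_{\mathsf L,P}(h)-\mathcal R_{\mathsf L,Q}(h)|$. To each $w$ we assign a distribution $Q_w$, and we choose $\psi(w)\in\mathcal H$ with $\mathcal E_{Q_w}(\psi(w))\le\epsilon'$. Then
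$$\|P-Q_w\|\le2\epsilon'\quad\Longrightarrow\quad\mathcal E_P(\psi(w))\le\epsilon.\tag{9}$$

Let $W_0$ be the set of points that are minimizers for some distribution. Let $W_1\subset W_0$ be the set of minimizers for distributions with a density. For $w\in W_1$, fix such a distribution $P_w$. Also fix $\varrho(w)>0$ such that $\|Q-P_w\|\le\epsilon'$ whenever $Q$ has a minimizer within $2\varrho(w)$ of $w$. Define $Q_w$ as follows.

- If $w\in W_0$, take any distribution with minimizer $w$.
- Otherwise, if $|w-w_1|<\varrho(w_1)$ for some $w_1\in W_1$, take $P_{w_1}$ for one such $w_1$.
- Otherwise, take any distribution.

*Part 1.* If $w$ is a minimizer for $P$, then $\|P-Q_w\|\le\epsilon'$, and (9) applies.

*Part 2.* Let $w^*$ be a minimizer for $P$, and let $|w-w^*|<\varrho(w^*)$. If $w\in W_0$, then $\|Q_w-P_{w^*}\|\le\epsilon'$. If not, $Q_w=P_{w_1}$ with $|w_1-w^*|<2\max(\varrho(w_1),\varrho(w^*))$, and the same bound holds. Since $\|P-P_{w^*}\|\le\epsilon'$, (9) applies on an open neighborhood of the set of minimizers.

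Outside that neighborhood, compactness bounds the surrogate estimation error below by some $t_0>0$. Since $\mathcal E_P\le1$, (2) holds with $\kappa=1/t_0$.

*Part 3.* The distributions on $\mathcal X_0\times\mathcal Y$ form a compact simplex. There is $t_0>0$ such that any two of them with a common $t_0$-approximate minimizer satisfy $\|P-Q\|\le2\epsilon'$. Otherwise, a limit would give two distributions with a common minimizer and $\|P-Q\|\ge2\epsilon'$.

Now let $Q_w$ be any distribution in the simplex for which $w$ is a $t_0$-approximate minimizer, and arbitrary if there is none. By (9), (2) holds with $\kappa=1/t_0$. ∎

## Appendix E. Proofs of the negative results

The next proof combines the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) with the duality between moment matching and one-sided approximation (Bazzi, 2009).

**Lemma 13.** Let $\mu$ be a finitely supported input distribution. Let $h_1,\dots,h_N\in\mathcal H$, viewed as $\pm1$-valued functions, and put $a_i=1_{h_i=1}$. Let $p_1,\dots,p_N$ be probability densities with respect to $\mu$, and let $\gamma,\lambda>0$. Assume that, for all $i$ and all functions $f$,
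$$\frac1N\sum_jp_j\le2,\qquad\mathbb E_\mu[(p_i-1)a_i]\ge\gamma,\qquad\frac1N\sum_j\big(\mathbb E_\mu[(p_j-1)f]\big)^2\le\lambda^2\,\mathbb E_\mu[f^2].$$
If a convex surrogate of size $D$ is $\mathcal H$-consistent up to $\epsilon\le\gamma/4$, then $D+2\ge\gamma^{3/2}/(23\lambda)$.

*Proof.* Let $P_0$ have marginal $\mu$ and independent uniform labels. Let $w$ be a minimizer for $P_0$, and put $h_0=\psi(w)$. By the subdifferential sum rule, there are subgradients $g_z$ of $\ell(\cdot,z)$ at $w$, relative to $W$, with $\mathbb E_{P_0}[g_z]=0$.

The point $w$ is then a minimizer for every $P$ on the support of $P_0$ with $\mathbb E_P[g_z]=0$. For all these $P$, consistency gives $\mathbb E_P[y(h_i-h_0)(x)]\le2\epsilon$. By linear programming duality, there is $u_i\in\mathbb R^D$ such that
$$e_i(x,y):=2\epsilon+\langle u_i,g_{(x,y)}\rangle-y(h_i-h_0)(x)\ge0$$
on the support. Since $\mathbb E_{P_0}[e_i]=2\epsilon$, we have $\mathbb E_\mu[e_i(x,1)]\le4\epsilon$.

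Put $F_i=a_i+\frac12e_i(\cdot,1)$. Then $F_i\ge a_i$ and $\mathbb E_\mu[F_i-a_i]\le\gamma/2$. Since $\gamma\le1$, also $\mathbb E_\mu[F_i]\le2$. The term $h_i$ cancels in $F_i$, so all the $F_i$ lie in the span of $1$, $h_0$ and the $D$ coordinates of $g_{(\cdot,1)}$.

Let $G=\{x:\frac1N\sum_iF_i(x)\le16/\gamma\}$. Markov's inequality gives $\mu(G^c)\le\gamma/8$, so
$$\frac1N\sum_i\mathbb E_\mu[(p_i-1)F_i1_G]\ge\gamma-\frac\gamma4-\frac\gamma2=\frac\gamma4.$$
The left side is the Hilbert–Schmidt inner product of two operators from $L_2(\mu)$ to $L_2(\{1,\dots,N\})$, the latter with the uniform probability measure. The kernel $p_i(x)-1$ has operator norm at most $\lambda$. The nonnegative kernel $F_i(x)1_G(x)$ has rank at most $D+2$ and, by the Schur test, operator norm at most $\sqrt{32/\gamma}$. Hence $\gamma/4\le(D+2)\lambda\sqrt{32/\gamma}$. ∎

*Proof of Theorem 6, part 1.* Let $k=\lfloor1/(64d\epsilon)\rfloor$, and let $\mu$ be uniform on $\{0,\dots,4k-1\}^d$. For $\omega\in\{1,\dots,k\}^d$, put
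$$\chi_\omega(x)=\cos\big(2\pi\langle\omega,x\rangle/(4k)\big),\qquad p_\omega=1+\chi_\omega.$$
The $\chi_\omega$ are orthogonal, with mean zero and second moment $1/2$. So we may take $\lambda=k^{-d/2}$.

The set $\{\chi_\omega>0\}$ meets the grid in at most $dk+1$ parallel slabs, and $\mathbb E_\mu[\max(\chi_\omega,0)]\ge1/4$. One slab therefore contributes at least $1/(8dk)$. Its indicator is the sum of two halfspace indicators minus one. So one of these halfspaces has an indicator $a_\omega$ with $\mathbb E_\mu[\chi_\omega a_\omega]\ge1/(16dk)$. Apply Lemma 13 with $\gamma=1/(16dk)$. ∎

*Proof of Theorem 6, part 2.* We use finite planes, which Braverman et al. (2019) used to separate containers from VC dimension. Let $p$ be prime and let $\mu$ be uniform on $\mathbb F_p^2$. Let the $a_i$ be the indicators of the $p^2+p$ lines, with densities $p\,a_i$. These densities average to one, and $\gamma=1-1/p$.

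Each point lies on $p+1$ lines, and two distinct points lie on exactly one. For mean-zero $f$, the mean square of its line averages is therefore $\mathbb E_\mu[f^2]/(p+1)$. So we may take $\lambda=p^{-1/2}$. For $\epsilon<1/4$ and large $p$, Lemma 13 gives $D=\Omega(\sqrt p)$.

Take the domain to be the disjoint union of these planes, and let $\mathcal H$ consist of all their lines. This class has VC dimension two, and no finite $D$ satisfies all the bounds. ∎

*Proof of Proposition 7.* The functions $\ell(\cdot,z)$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, there are inputs $x\ne x'$ whose losses differ by at most $t/2$ on $W$, for both labels.

Let $P$ be uniform on $\{(x,1),(x',-1)\}$, and let $P'$ have the opposite labels. Both are linearly separable. A minimizer $w$ for $P$ has surrogate estimation error at most $t$ under $P'$. The errors of $\psi(w)$ under $P$ and $P'$ sum to one, so one of them is at least $1/2$. ∎
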